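# SHARP DAMPING THRESHOLDS FOR THE CONNECTIVITY OF THE SET OF STABILIZING STATIC DECENTRALIZED CONTROLLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Lavaei showed that the set of stabilizing structured static controllers becomes connected when the system matrix $A$ is replaced by $A-\lambda I$ with $\lambda$ large. We determine how large $\lambda$ must be in the worst case. Consider systems of order $n$ with integer data bounded by $H\ge 2$ and at most $n^2$ inputs, outputs, and free gains. The worst-case threshold is $H^{2^{\Theta(n^2)}}$, and it is $H^{n^{\Theta(n)}}$ if at most $n$ gains are free. Both lower bounds are attained by diagonal controllers, the second under state feedback. The upper bounds come from a stronger statement. If the quadratic cost has a positive definite weight and distinct gains give distinct feedback laws, then sufficient damping leaves exactly one stationary point, for every linear control structure.

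**Key words.** decentralized control, damping, connectivity, spurious local minima

**AMS subject classifications.** 14P10, 90C26, 93A14, 93B52, 93D15

## 1. Introduction.

Local search for the optimal decentralized control (ODC) problem takes place in the set of stabilizing structured gains, which can have exponentially many connected components [4, 7]. Feng and Lavaei [7], who discovered this obstruction, also proposed a remedy. By their Theorem 6.1, the set is connected for every control structure once the system is sufficiently damped or, equivalently, the cost is sufficiently discounted. Homotopy methods based on this observation were developed in [6, 8]. In one experiment of [6], a damping of about $0.2$ already removes all the suboptimal local solutions being tracked.

The theorem does not say how much damping is enough. This paper shows that the answer is doubly exponential and identifies the order of the top exponent. For integer data bounded by $H\ge2$ and large order $n$, diagonal state feedback can require a damping of $H^{n^{\Omega(n)}}$. Diagonal output feedback with up to $n^2$ gains can require $H^{2^{\Omega(n^2)}}$. In both cases the feasible set is disconnected on the whole interval from $\lambda=1$ to the stated value.

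We also prove matching upper bounds for arbitrary linear structures with the same numbers of gains and at most $n^2$ inputs and outputs. Under a mild nondegeneracy assumption, these amounts of damping even leave the cost with a single stationary point. Connecting the feasible set is therefore, in the worst case, as demanding as removing every spurious solution, up to the constant in the top exponent.

The closest earlier result in the positive direction is [6, Theorems 3–4 and Corollary 1]. It excludes spurious local minima for large damping under state feedback, provided that the gain is block diagonal with square blocks and the input weight has the same pattern. No threshold is given. We retain two ideas from that proof, namely that damping lowers the cost of local solutions and that it convexifies the cost near zero.

In the negative direction, static output feedback stabilization was recently proved NP-hard [1, 2, 10] and complete for the existential theory of the reals [9]. The papers [1, 9] also construct systems whose stabilizing gains need superpolynomially many bits. Our constructions share several devices with Liu [9]: iterated powers, a large scaling variable, and a trace argument that turns stability into bounds on the characteristic polynomial. Those results concern the size of the gains at a fixed stability margin. Here the margin is relaxed by a doubly exponential amount, so each encoded equation holds only up to an enormous error. Moreover, sharpness requires $\Omega(n^2)$ consecutive squarings with only $n$ states. For this we adapt Strassen's degeneration of matrix multiplication into independent products [11].

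Section 2 states the main theorem, and section 3 proves the upper bounds. Sections 4 and 5 give the two constructions. Section 6 concludes, and two technical proofs appear in the appendices.

## 2. Problem formulation.

Consider the system $\dot x=Ax+Bu$, $y=Cx$ of order $n$ under the feedback $u=Ky$, where $K$ belongs to a linear subspace $\mathcal S$. A matrix is stable if its spectral abscissa $\operatorname{spabs}(\cdot)$ is negative. Set
$$M(K)=A+BKC,\qquad \mathcal K_\lambda=\{K\in\mathcal S: M(K)-\lambda I\text{ is stable}\}.$$
For $K\in\mathcal K_\lambda$ and $\mathbb E\,x(0)x(0)^\top=I$, the discounted cost is
$$J(K,\lambda)=\mathbb E\int_0^\infty e^{-2\lambda t}\begin{bmatrix}x\\u\end{bmatrix}^{\!\top}W\begin{bmatrix}x\\u\end{bmatrix}dt,\qquad W=\begin{bmatrix}Q&D\\D^\top&R\end{bmatrix}.$$
Stationarity is always understood within $\mathcal S$. We assume that
$$W\succ0\quad\text{and}\quad KC\ne0\ \text{ for every nonzero }K\in\mathcal S.\tag{2.1}$$
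This is no restriction for questions of connectivity, since $\mathcal K_\lambda$ does not depend on $W$ and is invariant along directions with $KC=0$.

Define the thresholds
$$\lambda_{\rm con}=\inf\{\lambda_0\ge0:\ \mathcal K_\lambda\text{ is nonempty and connected for all }\lambda>\lambda_0\},$$
$$\lambda_{\rm opt}=\inf\{\lambda_0\ge0:\ J(\cdot,\lambda)\text{ has exactly one stationary point for all }\lambda>\lambda_0\}.$$

For integers $H\ge2$ and $1\le d\le n^2$, let $\mathcal P(n,d,H)$ be the class of instances of order $n$ satisfying (2.1) such that

- there are at most $n^2$ inputs and at most $n^2$ outputs, and $\dim\mathcal S\le d$;
- the matrices $A,B,C,W$ and some basis of $\mathcal S$ have integer entries in $[-H,H]$.

**THEOREM 2.1.** *There are absolute constants $c_1,c_2,n_0>0$ such that the following hold for all $n\ge n_0$ and $H\ge2$.*

(a) *Every instance in $\mathcal P(n,d,H)$ satisfies*
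$$\lambda_{\rm con}\le\lambda_{\rm opt}\le\min\big\{H^{n^{c_2d}},\ H^{2^{c_2n^2}}\big\}.$$

(b) *Some instance in $\mathcal P(n,n,H)$, with $C=I$ and $\mathcal S$ the diagonal matrices, has $\lambda_{\rm con}\ge H^{n^{c_1n}}$.*

(c) *Some instance in $\mathcal P(n,n^2,H)$, with $\mathcal S$ the diagonal matrices, has $\lambda_{\rm con}\ge H^{2^{c_1n^2}}$.*

In the constructions, all implied constants and all conditions of the form "sufficiently large" are independent of $H$.

## 3. Sufficient damping.

We first prove that $\lambda_{\rm opt}$ is finite and then estimate it. Write $M=M(K)$ and
$$\hat R=\begin{bmatrix}I\\KC\end{bmatrix}^{\!\top}W\begin{bmatrix}I\\KC\end{bmatrix}.$$
Then $J=\operatorname{tr}(\hat RX)=\operatorname{tr}P$, where
$$(M-\lambda I)X+X(M-\lambda I)^\top=-I,\qquad (M-\lambda I)^\top P+P(M-\lambda I)=-\hat R.\tag{3.1}$$
The following is a variant of the coercivity estimate in [7, Lemma E.1].

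**LEMMA 3.1.** *Assume (2.1), and let $\nu$ be the smallest eigenvalue of $W$. For $K\in\mathcal K_\lambda$,*
$$J(K,\lambda)\ge\frac\nu2\left(\frac1{\lambda-\operatorname{spabs}(M)}+\frac{\|KC\|_F^2}{\|M-\lambda I\|_2}\right).\tag{3.2}$$
*Every component of $\mathcal K_\lambda$ contains a local minimizer, and hence $\lambda_{\rm con}\le\lambda_{\rm opt}$.*

*Proof.* Evaluate the first equation of (3.1) on a unit left eigenvector of $M$ for a rightmost eigenvalue. This gives $\operatorname{tr}X\ge1/(2\lambda-2\operatorname{spabs}(M))$. Evaluating it on the eigenvectors of $X$ gives $X\succeq I/(2\|M-\lambda I\|_2)$. Since $\hat R\succeq\nu(I+C^\top K^\top KC)$, we obtain (3.2). By (2.1), the sublevel sets of $J(\cdot,\lambda)$ are therefore compact, so the cost attains its minimum on each component. ∎

**THEOREM 3.2.** *For arbitrary real data and any subspace $\mathcal S$ satisfying (2.1), $\lambda_{\rm opt}$ is finite.*

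*Proof.* Rescaling (3.1) gives $J(\lambda\kappa,\lambda)=\lambda F(\kappa,1/\lambda)$. Here $F(\kappa,\epsilon)$ is the undiscounted cost of the gain $\kappa$ for the system $(\epsilon A-I,B,C)$ with weights $(\epsilon^2Q,\epsilon D,R)$. The function $F$ is analytic near the origin, and
$$F(\kappa,0)=\tfrac12\operatorname{tr}(C^\top\kappa^\top R\kappa C)+O(\|\kappa\|^3).$$
By (2.1), its Hessian in $\kappa\in\mathcal S$ is positive definite near $(0,0)$. Hence there is $\rho>0$ such that, for $\lambda>1/\rho$, the ball $\|K\|_F\le\rho\lambda$ in $\mathcal S$ lies in $\mathcal K_\lambda$ and contains at most one stationary point.

Suppose that stationary points outside this ball exist for arbitrarily large $\lambda$. Such pairs $(\lambda,K)$ form a semialgebraic set, whose projection onto $\lambda$ must contain a half-line. A semialgebraic set admits a semialgebraic section over its projection, and a semialgebraic function of one variable is $C^1$ outside a finite set [5, Chapters 6–7]. We thus obtain a $C^1$ curve of stationary points $K(\lambda)$, defined for all large $\lambda$, with $\|K(\lambda)\|_F>\rho\lambda$. Stationarity gives
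$$\frac{d}{d\lambda}J(K(\lambda),\lambda)=\frac{\partial J}{\partial\lambda}(K(\lambda),\lambda)\le0.$$

On the other hand, $\|M-\lambda I\|_2=O(\|K\|_F)$ along the curve. By (2.1) and (3.2), the cost is at least a positive constant times $\|K(\lambda)\|_F$, which tends to infinity. This is a contradiction. Hence there is at most one stationary point for large $\lambda$. One exists by Lemma 3.1, because $0\in\mathcal K_\lambda$ when $\lambda>\|A\|_2$. ∎

We use quantifier elimination in the following form [3, Theorem 14.16]. Let $\Phi(\lambda,v)$, with $v\in\mathbb R^k$, be a Boolean combination of sign conditions on integer polynomials of degree at most $\Delta\ge2$ and coefficient bit size at most $\tau$. Then $\{\lambda:\exists v\ \Phi(\lambda,v)\}$ is described by sign conditions on univariate integer polynomials of coefficient bit size $\tau\Delta^{O(k)}$. If this set has a finite supremum, the supremum is a root of one of the nonzero polynomials. By Cauchy's bound, it is at most $2^{\tau\Delta^{O(k)}}$.

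*Proof of Theorem 2.1(a).* Let $\Lambda$ be the set of $\lambda\ge0$ with two distinct stationary points. It is bounded by Theorem 3.2. Write $K=\sum_i k_iS_i$ in the integer basis of $\mathcal S$. We describe $\Lambda$ in two ways.

First, $K$ is a stationary point in $\mathcal K_\lambda$ exactly when there are $X,G,P$ satisfying (3.1), $X=GG^\top$, and
$$\operatorname{tr}\big(S_i^\top(RKC+D^\top+B^\top P)XC^\top\big)=0\quad\text{for all }i.$$
Indeed, a positive semidefinite solution $X$ of (3.1) forces stability. Two copies of these equations, together with $k\neq k'$, describe $\Lambda$ with $O(n^2)$ variables, degree $2$, and bit size $O(\log(nH))$. Thus every element of $\Lambda$ is at most $H^{2^{O(n^2)}}$.

Second, express stability through the Hurwitz determinants, and express $J$ by Cramer's rule as a rational function of $(k,\lambda)$. Its denominator does not vanish on $\mathcal K_\lambda$. This describes $\Lambda$ with at most $2d$ variables, degree $O(n^2)$, and bit size $O(n^2\log(nH))$. Thus every element of $\Lambda$ is at most $H^{n^{O(d)}}$.

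Finally, a stationary point exists whenever $\lambda>nH\ge\|A\|_2$. ∎

## 4. Doubly exponential subclass.

The lower bound for state feedback is stated next.

**THEOREM 4.1.** *For every sufficiently large even $N$ and every integer $H\ge2$, there are square matrices $A,B$ of order $n=O(N)$ with the following properties. The matrix $A$ is nilpotent with entries in $\{0,\pm1,-H\}$, and $B$ is a zero-one matrix independent of $H$. With $C=I$ and $\mathcal S$ the diagonal matrices, $\mathcal K_\lambda$ is disconnected for all $1\le\lambda\le H^{N^N}$.*

Call an open set $\Omega\subseteq\mathcal S$ *isolating* if $\overline\Omega\cap\mathcal K_\lambda\subseteq\Omega$. In that case $\Omega\cap\mathcal K_\lambda$ is a union of components of $\mathcal K_\lambda$. Our isolating sets rest on a self-sustaining mechanism: a large gain $T$ forces certain equations to hold accurately, and these equations force $T$ to be large. Stability enters only through the next lemma, which is essentially [9, Lemma 1].

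**LEMMA 4.2.** *Let $M\in\mathbb R^{n\times n}$ have eigenvalues $\mu_i$. If $\operatorname{tr}M\ge0$, $\operatorname{tr}M^2\ge0$, and $M-\lambda I$ is stable, then $\sum_i|\mu_i|^2\le(3n\lambda)^2$.*

*Proof.* Necessarily $\lambda>0$, and $\sum|\operatorname{Re}\mu_i|=2\sum\max(\operatorname{Re}\mu_i,0)-\operatorname{tr}M\le2n\lambda$. Therefore $\sum|\mu_i|^2=2\sum(\operatorname{Re}\mu_i)^2-\operatorname{tr}M^2\le8n^2\lambda^2$. ∎

*Proof of Theorem 4.1.* Put
$$q=4N,\qquad L=N+q,\qquad a_i=H^{-q^{i-1}},\qquad \delta=a_{N+1}.$$
The gains are $\alpha_i,\beta_i$ for $1\le i\le N$, the numbers $g_{b,j}$ for $0\le b\le3$ and $0\le j<q$, and $T,U,V$.

*Step 1: the characteristic polynomial.* Define
$$f_i=\beta_iz^q-1,\qquad \tilde f_1=z^q-Hz^{q-1},\qquad\tilde f_i=\beta_{i-1}z^q-z^{q-1}\quad(i\ge2).$$
With $r_i=(1-\alpha_iz)^{-1}$ and $g_b=\sum_jg_{b,j}z^j$, let
$$\Phi_0=g_0+\sum_{i\text{ even}}f_ir_i,\qquad\Phi_1=g_1+\sum_{i\text{ odd}}\tilde f_ir_i,$$
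$$\Phi_2=g_2+\sum_{i\text{ even}}\tilde f_ir_i,\qquad\Phi_3=g_3+\sum_{i\text{ odd}}f_ir_i.$$
Set $\Psi=\sum_bz^{bL}\Phi_b$ and $\Pi=\prod_i(1-\alpha_iz)$. We construct a closed-loop matrix satisfying
$$\det(I-zM)=\Pi\,(1-z^{q+4}\Theta),\tag{4.1}$$
where
$$\begin{aligned}\Theta&=U(\beta_N+z+z^4\Psi)(T-z^2)-T(1-z^3)-Vz\\&=T(U\beta_N-1)+(UT-V)z-U\beta_Nz^2+(T-U)z^3+z^4U(T-z^2)\Psi.\end{aligned}\tag{4.2}$$

The entry $M_{vu}$ is the weight of the edge $u\to v$ in the following graph. Weights are shown in parentheses and equal $1$ when omitted. Let $\pi_i\in\{0,1\}$ be the parity of $i$. Begin with two paths $s_0\to\cdots\to s_{5L}$ and $c_{3L}\to\cdots\to c_1$, and an edge $s_{q+1}\to c_1$. Add the vertices and edges below, where $P_{N+1}$ stands for $s_0$.

| Vertex | Edges from | Edges to |
|---|---|---|
| $P_1$ | $s_{q+3+L}$; itself $(\alpha_1)$ | $c_{1+2L}\ (-1)$; $c_q\ (-H)$; $c_{q+1}$ |
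| $P_i$, $2\le i\le N$ | $s_{q+3+L\pi_i}$; itself $(\alpha_i)$ | $c_{1+2L\pi_i}\ (-1)$; $c_{q+2L\pi_{i-1}}\ (-1)$ |
| $Y_i$, $1\le i\le N$ | $P_i$; $P_{i+1}$ | $c_{q+2L\pi_i}\ (\beta_i)$ |
| $G_{b,j}$ | $s_{q+3+bL+j}$ | $c_1\ (g_{b,j})$ |
| $o_1$ | $c_1\ (U)$ | $o_2$ |
| $o_2$ | $s_{q+2}\ (-1)$; $s_{q+5}$ | $s_0\ (T)$ |
| $o_3$ | $s_{q+3}\ (-1)$ | $s_0\ (V)$ |

Finally, add a path of four edges from $o_1$ to $s_0$ through three new vertices, with last weight $-1$. There are $n=O(N)$ vertices. Each gain occupies one edge, and these edges have distinct tails. Hence $M=A+BK$ with $K$ diagonal: column $u$ of $B$ is $e_v$ if $u\to v$ carries a gain, and is zero if no edge leaving $u$ does.

To verify (4.1), set $\xi_{s_0}=1$ and solve $\xi_v=z\sum_uM_{vu}\xi_u$ for $v\ne s_0$. After deleting $s_0$, the only cycles are the loops $\alpha_i$. The Schur complement formula therefore gives
$$\det(I-zM)=\Pi\Big(1-z\sum_uM_{s_0u}\xi_u\Big).$$
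We have $\xi_{s_j}=z^j$ and $\xi_{P_i}=z^{q+4+L\pi_i}r_i$. An edge into $c_j$ contributes to $\xi_{c_1}$ with the factor $z^j$. Summing these contributions yields
$$\xi_{c_1}=z^{q+1}(\beta_N+z+z^4\Psi).$$
The three edges into $s_0$ then give (4.1) and (4.2).

*Step 2: two stabilizing controllers.* At $K=0$, the right-hand side of (4.1) equals $1$, so $A$ is nilpotent. Next take
$$\alpha_i=a_i,\qquad\beta_i=a_{i+1},\qquad T=U=\delta^{-1},\qquad V=\delta^{-2}.$$
Both $f_i$ and $\tilde f_i$ vanish at $z=1/\alpha_i$. Hence $f_ir_i$ and $\tilde f_ir_i$ are polynomials of degree below $q$, and the $g_b$ can be chosen so that $\Psi=0$. The resulting controller $K^*$ has $\det(I-zM)=\Pi(1+z^{q+6})$. Its closed-loop eigenvalues are zeros, the $a_i$, and roots of $-1$, all with real part below $1$. Thus $0,K^*\in\mathcal K_\lambda$ for $\lambda\ge1$.

*Step 3: separation.* The open set
$$\Omega=\Big\{K:\ |\alpha_i-a_i|<\tfrac\delta2,\ \ |\beta_i-a_{i+1}|<\tfrac\delta2\ \text{ for all }i,\ \ T>\tfrac1{2\delta}\Big\}$$
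contains $K^*$ but not $0$. We show that it is isolating. Let $1\le\lambda\le H^{N^N}$ and $K\in\overline\Omega\cap\mathcal K_\lambda$. Then $0<\alpha_i\le3/4$, and (4.1) gives $\operatorname{tr}M=\sum\alpha_i$ and $\operatorname{tr}M^2=\sum\alpha_i^2$.

On the circle $|z|=1$, Lemma 4.2 gives $|\det(I-zM)|\le(4n\lambda)^n$, while $4^{-N}\le|\Pi|\le2^N$. Hence
$$|\Theta|\le\eta:=(16n\lambda)^n\le\delta^{-1/4}\quad\text{on }|z|=1.$$
The last inequality holds for large $N$, because $\delta^{-1}=H^{4^NN^N}$ and $n=O(N)$. Since $\Theta$ is analytic on the closed unit disk, its Taylor coefficients are also bounded by $\eta$. From (4.2),
$$T|U\beta_N-1|\le\eta,\qquad|T-U|\le\eta,\qquad|U(T-z^2)\Psi|\le5\eta\ \text{ on }|z|=1.\tag{4.3}$$
Both $U$ and $|T-z^2|$ are at least $1/(3\delta)$ there. Thus every coefficient of $\Pi\Psi$ has modulus at most $45\cdot2^N\eta\delta^2$. The polynomials $\Pi\Phi_b$ have degree below $L$, so they occupy disjoint ranges of coefficients and obey the same bound.

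Evaluate $s^{L-1}(\Pi\Phi_b)(1/s)$ at $s=\alpha_i$, for an index $i$ appearing in $\Phi_b$. The result is $\prod_{j\ne i}(\alpha_i-\alpha_j)$ times
$$\beta_i-\alpha_i^q,\qquad\beta_{i-1}-\alpha_i,\qquad\text{or}\qquad1-H\alpha_1,\tag{4.4}$$
according as the numerator is $f_i$, $\tilde f_i$ with $i\ge2$, or $\tilde f_1$. On $\overline\Omega$ we have $|\alpha_i-\alpha_j|\ge a_N$ for $i\ne j$, so the product has modulus at least $a_N^N=\delta^{1/4}$. Every quantity in (4.4) is therefore at most
$$\epsilon=45\cdot2^NL\,\delta^{3/2}$$
in absolute value.

The map $x\mapsto x^q$ is $1$-Lipschitz on $[0,3/4]$ for large $q$. Induction along $\alpha_1,\beta_1,\alpha_2,\dots$ gives
$$|\alpha_i-a_i|,\ |\beta_i-a_{i+1}|\le2N\epsilon\le\delta/10.$$
By (4.3), $U\ge(1-2\delta^{3/4})/(1.1\delta)\ge0.9/\delta$, and then $T\ge U-\eta>1/(2\delta)$. Thus $K\in\Omega$. ∎

Theorem 2.1(b) follows by taking $N$ proportional to $n$ and adding isolated vertices.

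*Remark 4.3.* The isolated part of the feasible set contains very poor local minima. Take $W=I$ and $2nH\le\lambda\le H^{N^N}$. Then $J(0,\lambda)\le n/(2\lambda-2\|A\|_2)<1$. On $\Omega$ we have $\|K\|_F>1/(2\delta)\ge2\lambda$, so $\|M-\lambda I\|_2\le2\|K\|_F$. By Lemma 3.1, $\Omega$ contains a local minimizer whose cost exceeds $1/(8\delta)$.

*Remark 4.4.* For real data, no bound on the threshold in terms of $\|A\|$ exists, even with $n,B,C,\mathcal S$ fixed. Fix $N$, take $\lambda=H^2$, and divide the closed-loop matrix by $\lambda$. The system $(-I+A/H^2,B,I)$ has a disconnected set of stabilizing diagonal gains, although its open-loop matrix tends to $-I$ as $H\to\infty$.

## 5. Systems with quadratically many gains.

We now attain the general upper bound. Quadratically many gains must interact, although each enters the closed loop through a single rank-one term.

**THEOREM 5.1.** *Let $h$ be a sufficiently large even integer, let $N=h^2/2$, and let $H\ge2$. There is an instance in $\mathcal P(n,n^2,H)$, with $n=O(h)$ and $\mathcal S$ the diagonal matrices, in which $2^N+1$ fixed controllers lie in distinct components of $\mathcal K_\lambda$ for all $1\le\lambda\le H^{2^N/100}$.*

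From now on, set $\delta=H^{-2^N}$ and $\ell=2h^2$. The proof uses two lemmas, which are proved in the appendices. The first packs $N$ consecutive squarings into one matrix equation of size $O(\sqrt N)$.

**LEMMA 5.2.** *For large even $h$, there is a matrix polynomial $E(\zeta)=X(\zeta)\Gamma Y(\zeta)$ of the following form. The factors are square of size $m=O(h)$. Each entry of $X$ and $Y$ is $0$, $1$, or a coordinate of $\zeta$, and every coordinate appears. The matrix $\Gamma$ is diagonal with diagonal entries in $\{\pm1,H\}$. Among the coordinates of $\zeta$ are $w$ and $u_{N+1},\dots,u_{2N}$, and the following hold.*

(a) *For each $\sigma\in\{\pm1\}^N$, there is a zero of $E$ with $\|\zeta\|_\infty<1$, $0<w\le\delta$, and $\sigma_\nu u_{N+\nu}>0$ for all $\nu$.*

(b) *If $\|\zeta\|_\infty\le1$, $0<|w|\le100^{-\ell}$, and $\|E(\zeta)\|_F\le w^2$, then $\|\zeta\|_\infty<1$, $|w|\le\delta$, and $u_{N+\nu}\ne0$ for all $\nu$.*

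The second lemma converts trace equations into a diagonal control problem. Let $F_6$ be the trace of a product of six square matrices, and let $F_7$ be the trace of a product of seven. Assume that all factors have size at most $m$, and that each entry is a single variable or an integer in $[-H,H]$. An *occurrence* is a position in one of the thirteen factors that holds a variable. Giving each occurrence $o$ its own variable $y_o$ defines polynomials $\hat F_6(y)$ and $\hat F_7(y)$.

**LEMMA 5.3.** *There is an instance in $\mathcal P(n,n^2,H)$, with $n=O(m)$ and $\mathcal S$ the diagonal matrices, whose gains include the $y_o$ and which has the following properties.*

(a) *For every common zero of $F_6$ and $F_7$, the corresponding values $y_o$ extend to a controller with $M(K)$ nilpotent.*

(b) *If $\lambda\ge1$, $K\in\mathcal K_\lambda$, and $\eta=(3n\lambda)^{25}$, then $|\hat F_6(y)|,|\hat F_7(y)|\le\eta$. Moreover, $|y_o-y_{o'}|\le\eta$ for any two occurrences of the same variable.*

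*Proof of Theorem 5.1.* Form $\bar X,\bar Y$ from $X,Y$ by replacing $\zeta$ with a new vector $\xi$ and each entry $1$ with a new variable $T$. Apply Lemma 5.3 to
$$F_6=\operatorname{tr}(\bar X\Gamma\bar Y\bar Y^\top\Gamma\bar X^\top),$$
$$F_7=\operatorname{tr}\big(\operatorname{diag}(\xi_w,T)^6\operatorname{diag}(\xi_w,-1)\big)=\xi_w^7-T^6.$$
For $T\neq0$, we have $F_6=T^4\|E(\xi/T)\|_F^2$. Read $\xi$ and $T$ from a controller by using the first occurrence of each variable. Define the disjoint open polyhedra
$$\Omega_\sigma=\{K:\ T>1/\delta,\ \ \|\xi\|_\infty<T,\ \ \sigma_\nu\xi_{u_{N+\nu}}>0\text{ for all }\nu\}.$$

Given a zero $\zeta$ from Lemma 5.2(a), the point $T=w^{-7}$, $\xi=T\zeta$ is a common zero of $F_6$ and $F_7$. It yields a controller in $\Omega_\sigma$ with a nilpotent closed loop. The common zero $(\xi,T)=0$ yields another such controller outside every $\Omega_\sigma$. It remains to prove that each $\Omega_\sigma$ is isolating for $1\le\lambda\le\delta^{-1/100}$.

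Let $K\in\overline\Omega_\sigma\cap\mathcal K_\lambda$ and $\zeta=\xi/T$. For large $h$,
$$\eta\le(3n)^{25}\delta^{-1/4}\le T^{2/7}.$$
The polynomial $\hat F_7$ is a product of seven gains within $\eta$ of $\xi_w$, minus a product of six gains within $\eta$ of $T$. Since $|\hat F_7|\le\eta$, the first product lies in $[T^6/2,\,2T^6]$. Considering its factors of largest and smallest modulus gives
$$\tfrac12T^{-1/7}\le|w|\le2T^{-1/7}\le2\delta^{1/7}\le100^{-\ell}.\tag{5.1}$$

The polynomial $F_6$ is a sum of at most $m^4$ quartic monomials with coefficients bounded by $H^2$. Replacing variables by their occurrence gains changes each monomial by at most $4\eta(2T)^3$. Therefore $F_6\le33m^4H^2\eta T^3$. For large $h$, it follows that
$$\|E(\zeta)\|_F^2\le33m^4H^2T^{-5/7}\le\tfrac1{16}T^{-4/7}\le w^4.$$

Lemma 5.2(b) now gives $\|\xi\|_\infty<T$, strict sign inequalities, and $|w|\le\delta$. By (5.1), $T\ge(2\delta)^{-7}>1/\delta$. Thus $K\in\Omega_\sigma$. ∎

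Taking $h$ proportional to $n$ and appending decoupled states with eigenvalue zero proves Theorem 2.1(c).

## 6. Conclusion.

Under assumption (2.1), damping eventually leaves the ODC problem with a connected feasible set and a single stationary point. For the integer classes considered here, the worst-case amount needed for either conclusion is $H^{n^{\Theta(n)}}$ with $n$ gains and $H^{2^{\Theta(n^2)}}$ with $n^2$ gains. Any guarantee that moderate damping connects the feasible set must therefore use further properties of the system.

The constants in the top exponents remain undetermined, and our examples are not claimed to be minimal realizations. It would also be useful to find the exact order for unstructured output feedback, and to explain the much smaller thresholds observed numerically in [6].

## Appendix A. Proof of Lemma 5.2.

*Construction.* Take variables $t,u_1,\dots,u_{2N}$. Assign to each $u_\nu$ a target $u_\nu^+$ by
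$$u_\nu^+=u_{\nu+1}\ \ (\nu<N),\qquad u_N^+=t,\qquad u_\nu^+=u_1\ \ (\nu>N).$$
Identify the $2N=h^2$ indices $\nu$ with pairs $(i,j)\in\{1,\dots,h\}^2$ in any way. Let
$$\mathcal E=\{1,\dots,2h\}\cup\{r^2,2r^2:1\le r\le h\}.$$
Every $e>1$ in $\mathcal E$ is a sum $e'+e''$ of two members, because $r^2=(r-1)^2+(2r-1)$. Fix one such decomposition for each $e$. Introduce variables $\theta_e$ for these $e$, and put $\theta_0=1$, $\theta_1=t$, and $w=\theta_\ell$.

With further variables $v_{ij}$ and $p_{ij}$, impose
$$Hu_1=1,\qquad\theta_e=\theta_{e'}\theta_{e''},\tag{A.1}$$
$$v_{ij}=\theta_{(i-j)^2}\,u_{ij},\qquad p_{ij}=\theta_{2(i-j)^2}\,u_{ij}^+,\tag{A.2}$$
$$p_{ij}=\sum_sv_{i,j+s}\,v_{i+s,j}.\tag{A.3}$$
Entries outside the grid are zero. The vector $\zeta$ collects all variables.

There are $O(h)$ scalar equations in (A.1). Each family in (A.2) is a multiplication by a diagonal matrix, once the entries are arranged with row index $i-j$ and column index $j$. Equation (A.3) is the product of the matrices $(v_{i,l-i})_{i,l}$ and $(v_{l-j,j})_{l,j}$.

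Write each product equation $X'Y'=Z'$ as
$$\begin{bmatrix}X'&I\end{bmatrix}\operatorname{diag}(I,-I)\begin{bmatrix}Y'\\Z'\end{bmatrix}=0,$$
and use the middle factor $\operatorname{diag}(H,-1)$ for $Hu_1=1$. Take the direct sum and pad to square size. This gives $E=X\Gamma Y$ with $m=O(h)$, whose nonzero entries are the residuals of (A.1)–(A.3).

The weights in (A.2) implement Strassen's degeneration [11]. If $v_{ij}=t^{(i-j)^2}u_{ij}$, the identity $(r-s)^2+(r+s)^2=2r^2+2s^2$ gives
$$\sum_sv_{i,j+s}v_{i+s,j}=t^{2(i-j)^2}\big(u_{ij}^2+\phi_{ij}\big),\qquad\phi_{ij}=\sum_{s\ne0}t^{2s^2}u_{i,j+s}u_{i+s,j}.\tag{A.4}$$
Here $|\phi_{ij}|\le3t^2$ whenever $|t|\le1/2$ and $\|u\|_\infty\le1$. Put $a_\nu=H^{-2^{\nu-1}}$, so that $a_{N+1}=\delta$.

*Proof of (a).* Consider the compact convex set of $(u,t)$ defined by
$$u_1=a_1,\quad|u_\nu-a_\nu|\le64\delta^2\ \ (2\le\nu\le N),\quad|t-\delta|\le64\delta^2,\quad0\le\sigma_\nu u_{N+\nu}\le1.$$
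On it, $0<t\le2\delta$ and $|\phi_\nu|\le12\delta^2$. Keep $u_1$ fixed and apply the simultaneous updates
$$u_\nu^+\leftarrow u_\nu^2+\phi_\nu,\qquad u_{N+\nu}\leftarrow\sigma_\nu\sqrt{a_1-\phi_{N+\nu}}\qquad(1\le\nu\le N).$$
This continuous map preserves the set. Indeed, $u_1$ is exact, $a_\nu\le1/4$ for $\nu\ge2$, and
$$64\delta^2\big(\tfrac12+64\delta^2\big)+12\delta^2\le64\delta^2.$$
The square roots lie in $(0,1)$.

Take a fixed point, which exists by Brouwer's theorem. Set $\theta_e=t^e$ and define $v,p$ by (A.2). By (A.4), equation (A.3) holds. All variables have modulus below $1$, the signs are as prescribed, and $0<w=t^\ell\le\delta$.

*Proof of (b).* Every residual is at most $\epsilon=w^2$ in modulus. Induction gives $|\theta_e-t^e|\le(e-1)\epsilon$ for $e\in\mathcal E$. In particular, $|w-t^\ell|\le\ell w^2\le|w|/2$. Since $\ell$ is even,
$$|w|/2\le t^\ell\le3|w|/2,\qquad0<|t|<1/64,\qquad\epsilon\le4t^{2\ell}.$$

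By (A.2), the variables $v_{ij}$ and $p_{ij}$ are within $\ell\epsilon$ of $t^{(i-j)^2}u_{ij}$ and $t^{2(i-j)^2}u_{ij}^+$, respectively. The sum in (A.3) has at most $h$ terms, so (A.4) gives
$$t^{2(i-j)^2}\,|u_{ij}^+-u_{ij}^2-\phi_{ij}|\le4h\ell\epsilon.$$
Since $t^{2(i-j)^2}\ge t^\ell$ and $16h\ell\,t^\ell\le t^2$, we obtain
$$|u_\nu^+-u_\nu^2|\le4t^2\qquad(1\le\nu\le2N).\tag{A.5}$$

Let $d_\nu=|u_\nu-a_\nu|$ for $\nu\le N$, and let $d_{N+1}=|t-\delta|$. Then $d_1\le t^2$ and
$$d_{\nu+1}\le d_\nu(2a_\nu+d_\nu)+4t^2.$$
Hence $d_2\le6t^2$, and induction using $a_\nu\le1/4$ gives $d_\nu\le16t^2$ throughout. In particular, $|t-\delta|\le16t^2\le|t|/4$. Thus $|t|\le2\delta$ and $|w|\le2t^\ell\le\delta$.

For $\nu>N$, (A.5) gives $|u_\nu^2-1/H|\le5t^2\le1/(4H)$. These variables are therefore nonzero, and $|u_\nu|\le0.8$ for every $\nu$. Finally, $|\theta_e|\le|t|+\ell\epsilon$ for $e\in\mathcal E$, and $|v_{ij}|,|p_{ij}|\le0.8+\epsilon$. Hence $\|\zeta\|_\infty<1$. ∎

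## Appendix B. Proof of Lemma 5.3.

We need to cancel all high-order coefficients of a determinant while increasing the number of states only by a constant factor. The classical Whitehead factorization provides this.

**LEMMA B.1.** *Let $P(z)$ be a square real polynomial matrix with $P(0)=I$ and $\det P\equiv1\pmod{z^{L+1}}$. There is a polynomial matrix $\tilde P\equiv P\pmod{z^{L+1}}$ of degree at most $10L$ with $\det\tilde P=1$.*

*Proof.* Work in the ring $\mathbb R[z]/(z^{L+1})$. The leading principal minors of $P$ are units. Hence $P$ is the product of a lower unitriangular matrix, a diagonal matrix $\operatorname{diag}(d_1,\dots,d_r)$ of determinant one, and an upper unitriangular matrix.

The diagonal factor is the product over $i<r$ of the matrices acting as $\operatorname{diag}(\omega_i,\omega_i^{-1})$ on coordinates $i,i+1$, where $\omega_i=d_1\cdots d_i$. Group these matrices by the parity of $i$. Within each group the blocks are disjoint, and
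$$\begin{bmatrix}\omega&0\\0&\omega^{-1}\end{bmatrix}=\begin{bmatrix}1&0\\\omega^{-1}-1&1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\omega-1&1\end{bmatrix}\begin{bmatrix}1&-\omega^{-1}\\0&1\end{bmatrix}.$$
Thus $P$ is a product of ten unitriangular matrices. Lift each to a unitriangular polynomial matrix of degree at most $L$, and multiply. ∎

*Proof of Lemma 5.3.* We build one block that evaluates the products and another that compares occurrences.

*Step 1: the products.* For each of the two products, place its factors on the cyclic superdiagonal of a block matrix, using the variables $y_o$. Let $\mathcal Y$ be the direct sum of these two matrices. Then
$$\operatorname{tr}\mathcal Y^j=0\ \ (1\le j\le5),\qquad\operatorname{tr}\mathcal Y^6=6\hat F_6,\qquad\operatorname{tr}\mathcal Y^7=7\hat F_7.$$

*Step 2: equality of occurrences.* Order the occurrences of each variable, link consecutive ones, and color these links alternately with two colors. There are at most $13m^2$ links. Take two disjoint complete bipartite graphs with $4m$ vertices on each side, one graph for each color. Assign the links injectively to edges of the corresponding graph.

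Start with vectors $v_o=0\in\mathbb R^{16m}$. For a link $(o,o')$ assigned to the edge $\{i,j\}$, add $e_i+e_j$ to $v_o$ and $e_i-e_j$ to $v_{o'}$. With additional gains $\kappa_i,\kappa_{ij}$, define
$$\Sigma=\sum_oy_ov_ov_o^\top+\sum_i\kappa_ie_ie_i^\top+\sum_{\{i,j\}}\kappa_{ij}(e_i+e_j)(e_i+e_j)^\top.$$
The last sum runs over all pairs of distinct vertices to which no link was assigned.

An occurrence belongs to at most one link of each color. Therefore $\Sigma_{ij}=y_o-y_{o'}$ on each assigned pair. If all these differences vanish, the additional gains can be chosen to make $\Sigma=0$.

*Step 3: realization.* For an occurrence $o$ at position $(i,j)$ of $\mathcal Y$, take the rank-one term
$$y_o\begin{bmatrix}e_i\\v_o\end{bmatrix}\begin{bmatrix}e_j\\v_o\end{bmatrix}^{\!\top}.$$
Sum these terms, and add the constants of $\mathcal Y$ and the additional terms of $\Sigma$ in their respective blocks. The result is a matrix
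$$G=\begin{bmatrix}\mathcal Y&*\\ *&\Sigma\end{bmatrix}$$
in which each gain has rank one.

Put $Z=\operatorname{diag}(z^3I,z^{23}I)$ and $\mathcal J=\{22,\dots,45\}\setminus\{23\}$. Define
$$P(z)=\operatorname{diag}\Big(I-ZG,\ (1-\gamma_jz^j)_{j\in\mathcal J}\Big)-\sum_{j=47}^{460}z^jR_j,$$
where the $\gamma_j$ and all entries of the $R_j$ are further gains. The size $r$ of $P$ satisfies $16m\le r\le29m+23$.

Write $P=I-\sum_{j=1}^{460}z^jP_j$. Let $M$ be the block companion matrix with first block column $(P_1;\dots;P_{460})$ and identity blocks on the superdiagonal. It has order $n=460r$, and $\det(I-zM)=\det P(z)$.

Each gain enters $P$ through a polynomial column times a nonzero constant row, both with coefficients in $\{0,\pm1\}$. It therefore enters $M$ with rank one. Thus $M=A+BKC$ with $K$ diagonal, integer data in $[-H,H]$, and no zero row in $C$. There are at most $417r^2\le n^2$ gains. With $W=I$, the instance belongs to $\mathcal P(n,n^2,H)$.

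*Step 4: the traces.* Modulo $z^{47}$, taking $-\log\det$ gives
$$\sum_{j\ge1}\frac{\operatorname{tr}M^j}{j}z^j\equiv\sum_{k\ge1}\frac{\operatorname{tr}(ZG)^k}{k}-\sum_{j\in\mathcal J}\log(1-\gamma_jz^j).\tag{B.1}$$
A closed walk that visits the first block of $G$ exactly $a$ times and the second exactly $b$ times contributes in degree $3a+23b$. Degrees below $23$ require $b=0$. Degrees $23$ and $46$ require $a=0$. Moreover, no element of $\mathcal J$ divides $23$ or $46$. Consequently, the coefficients of (B.1) in degrees $18,21,23,46$ are
$$\hat F_6,\qquad\hat F_7,\qquad\operatorname{tr}\Sigma,\qquad\tfrac12\operatorname{tr}\Sigma^2,$$
and all its other coefficients below degree $22$ vanish.

For (a), assign the $y_o$ according to the common zero and make $\Sigma=0$. Choose the $\gamma_j$ in increasing order of $j$ to cancel the coefficients in degrees $j\in\mathcal J$. Then $\det P\equiv1\pmod{z^{47}}$. Lemma B.1 with $L=46$ supplies $R_j$ for which $\det P=1$, so $M$ is nilpotent.

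For (b), we have $\operatorname{tr}M=\operatorname{tr}M^2=0$. Lemma 4.2 gives $|\operatorname{tr}M^j|\le(3n\lambda)^j$ for $j\ge2$, which bounds $|\hat F_6|$ and $|\hat F_7|$ by $\eta$. Since $\Sigma$ is symmetric, it also gives $|\Sigma_{ij}|\le(3n\lambda)^{23}$. Two occurrences of one variable are joined by at most $13m^2\le n^2$ links, so their gains differ by at most $\eta$. ∎
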